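# The Exact Risk of Detecting Block-structured Activations Using Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a weak block of positive activation in a large matrix from a fixed number of noisy linear measurements. Repeatedly measuring the sum of all entries attains the minimax rate, which suggests that adaptivity and structure are of no use for detection. We determine the minimax risk itself and find that it depends on both. With adaptive measurements it is asymptotically the value of a Brownian optimal stopping problem, an American put. Structure enters through one integer: 1 for a contiguous block, the shorter side for a non-contiguous block, and the number of active entries for an unstructured activation. For contiguous blocks, adaptivity saves up to three quarters of the measurements, the most possible for any class of supports, and the saving is an unbounded factor at vanishing false alarm levels. For small blocks we also find the limiting risk of localization. It equals the detection risk precisely when the signal is above a critical strength.

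## 1 Introduction

Compressive measurements can reveal the presence of a sparse signal at amplitudes too small for its support to be recovered. Arias-Castro (2012) showed that for non-negative vectors a very simple procedure has the optimal rate, even among adaptive procedures: measure the sum of the coordinates repeatedly and threshold the total. Balakrishnan, Kolar, Rinaldo and Singh (2012) studied a contiguous $k_1\times k_2$ block of amplitude $\mu$ in an $n_1\times n_2$ matrix, observed through $m$ measurements with noise level $\sigma$. They proved that adaptivity and contiguity together greatly improve localization. For detection they obtained the rate

$$\frac{\mu}{\sigma}\asymp\sqrt{\frac{n}{mk^2}},\qquad n=n_1n_2,\quad k=k_1k_2,$$

which holds with or without either, and concluded that neither helps.

In this work we ask whether this conclusion survives when one computes the risk and not only the rate. Is the sum test the best test? If it is not, does the best test depend on how the active entries are arranged? We answer these questions for the three arrangements that Balakrishnan et al. compare: contiguous blocks, non-contiguous blocks and arbitrary sets of $k$ entries.

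**Summary of our contributions.** Let $\lambda=m\mu^2k^2/(\sigma^2n)$, with a small boundary correction for contiguous blocks given in Section 2. For a standard Brownian motion $W$ and $\rho\in[0,1]$, let

$$V_\rho(\lambda)=\inf_{\tau\le\lambda}\ \mathbb E\min\left\{1,\ \exp\left(W_\tau-\frac{\tau}{2}-\frac{\rho(\lambda-\tau)}{2}\right)\right\},$$

where $\tau$ ranges over stopping times. Our main result is that the adaptive minimax risk is asymptotically $V_{1/s}(\lambda)$, with $s$ as in Table 2. The lower bound holds for every problem size with no error term. The upper bound needs $m\to\infty$, but arbitrarily slowly.

*Table 1: Previous bounds on the detection risk, ignoring boundary effects. They are the same for all three arrangements.*

| Lower bound | Upper bound (sum test) |
|---|---|
| $\max\{1-\sqrt\lambda/2,\ \tfrac12e^{-\lambda/2}\}$ | $2\Phi(-\sqrt\lambda/2)$ |

*Table 2: Main findings. In the last column, risk $\alpha\to0$ requires $\lambda\sim K\log(1/\alpha)$.*

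| Task | Activation | Measurements | Limiting risk | $K$ |
|---|---|---|---|---|
| Detection | any | passive | $2\Phi(-\sqrt\lambda/2)$ | $8$ |
| Detection | unstructured, $s=k$ | active | $V_{1/s}(\lambda)$ | $\min(8,2s)$ |
| Detection | non-contiguous, $s=\min(k_1,k_2)$ | active | $V_{1/s}(\lambda)$ | $\min(8,2s)$ |
| Detection | contiguous, $s=1$ | active | $V_1(\lambda)$ | $2$ |
| Localization | contiguous, small | active | $e^{-\lambda/2}$ | $2$ |

At a given $\lambda$, structure alone gains nothing, and adaptivity alone lowers the risk by less than $3/(2k)$. Together they quadruple the error exponent. If the false alarm probability must vanish while the power stays fixed, they also change the rate.

There is a critical value $\lambda^*\in(9/4,9/2]$ such that $V_1(\lambda)=e^{-\lambda/2}$ if and only if $\lambda\ge\lambda^*$. Above it, detecting a small contiguous block is asymptotically exactly as hard as locating it.

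**Related Work.** The closest results are those of Arias-Castro (2012) and Balakrishnan et al. (2012). Both bound a Kullback–Leibler divergence by applying Jensen's inequality to a mixture likelihood ratio. Pinsker's inequality then gives the first lower bound in Table 1. (The constants printed in those papers are slightly too strong because of a normalization of total variation; their rates are unaffected.) The second lower bound follows from the same divergence by the argument that Castro (2014) uses for coordinate-wise sensing. We start from the same Jensen step, but keep the resulting martingale instead of taking its expectation.

Searching cells with sequential tests is an old idea; see Wald (1947), Posner (1963) and Malloy and Nowak (2014). Castro and Tánczos (2017) apply such tests to pooled coordinates for structured support recovery. Under an expected energy budget they obtain the leading constant 2 for unstructured supports, and the optimal order for intervals. Our last localization step is a variant of compressive binary search (Davenport and Arias-Castro, 2012), with an uneven allocation of measurements as in Malloy and Nowak (2012).

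Error exponents for a fixed finite set of hypotheses are studied in active hypothesis testing (Chernoff, 1959; Nitinawarat, Atia and Veeravalli, 2013; Cohen and Zhao, 2015; Kartik, Nayyar and Mitra, 2022). It is known there that feedback can improve the exponent when there are more than two hypotheses. To our knowledge, the exact risk of compressive detection, its dependence on structure and its connection with optimal stopping are new.

Section 2 sets up the problem. Sections 3 and 4 treat passive and active detection, Section 5 treats localization, and Section 6 gives numerical values. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\langle A,X\rangle=\operatorname{tr}(A'X)$ and $\|X\|_F^2=\langle X,X\rangle$. The indicator of a set $B$ is $\mathbf 1_B$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letter $C$ denotes universal constants.

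## 2 Preliminaries

We observe

$$y_i=\langle A,X_i\rangle+\epsilon_i,\qquad i=1,\dots,m,$$

where the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ and $\|X_i\|_F\le1$ almost surely. The budget thus holds on every run, so nothing is gained by stopping early. A scheme is *active* if $X_i$ may depend on past observations and an independent random seed. It is *passive* if $X_i$ depends on the seed only.

Let $\mathbb P_0$ be the law of the data when $A=0$, and $\mathbb P_B$ the law when $A=\mu\mathbf 1_B$ with $\mu>0$. The support lies in a known class $\mathcal C$ of non-empty subsets of $[n_1]\times[n_2]$. To each of our three classes we attach an integer $s$ and a size parameter $p$, after transposing the matrix if necessary.

| Class | Members | Orientation | $s$ | $p$ |
|---|---|---|---|---|
| $\mathcal B$ | contiguous $k_1\times k_2$ blocks | $n_1/k_1\ge n_2/k_2$ | $1$ | $n_1/k_1$ |
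| $\tilde{\mathcal B}$ | all $k_1\times k_2$ submatrices | $k_1\le k_2$ | $k_1$ | $n_1$ |
| $\mathcal U$ | all sets of $k$ entries | any | $k$ | $n$ |

Let $v$ be the point of the convex hull of $\{\mathbf 1_B:B\in\mathcal C\}$ nearest to the origin, and put

$$d=\|v\|_F,\qquad u=v/d,\qquad \lambda=m\mu^2d^2/\sigma^2 .$$

By Lemma 11, $d^2=k^2/n$ for $\tilde{\mathcal B}$ and $\mathcal U$. For $\mathcal B$ we have $d^2=D_1D_2$, where

$$D_j=\frac{k_j^2}{n_j}\left(1+\frac{f_j(1-f_j)}{q_j(q_j+1)}\right)\tag{2.1}$$

and $q_j,f_j$ are the integer and fractional parts of $n_j/k_j$. In particular $k^2/n\le d^2\le 2k^2/n$, and $d^2\sim k^2/n$ when both ratios $n_j/k_j$ diverge.

**Detection.** For a test $T\in\{0,1\}$ and a weight $c>0$, let

$$R_c(T)=c\,\mathbb P_0[T=1]+\max_{B\in\mathcal C}\mathbb P_B[T=0].$$

Let $R_c^{\rm det}$ be the infimum over active schemes and tests. The usual risk is $R^{\rm det}=R_1^{\rm det}$, and varying $c$ traces out the tradeoff between the two errors. With $L_t=e^{W_t-t/2}$, define

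$$V_\rho(\lambda;c)=\inf_{\tau\le\lambda}\mathbb E\min\{c,\ e^{-\rho(\lambda-\tau)/2}L_\tau\},\tag{2.2}$$

so that $V_\rho(\lambda)=V_\rho(\lambda;1)$. The quantity $c-V_\rho(\lambda;c)$ is the value of an undiscounted American put with strike $c$ and maturity $\lambda$ (see Peskir and Shiryaev, 2006). The underlying geometric Brownian motion starts at $e^{-\rho\lambda/2}$ and has unit volatility and growth rate $\rho/2$.

**Localization.** For the class $\mathcal B$, let $R^{\rm loc}$ be the infimum of $\max_B\mathbb P_B[\hat B\ne B]$ over active schemes and estimators.

## 3 Detection from passive measurements

We first record the benchmark. Its upper bound is the classical test against the nearest point of a convex hull (Burnashev, 1979).

**Theorem 1.** *For every class $\mathcal C$ and every $m\ge1$, the infimum of $R_1(T)$ over passive schemes and tests is $2\Phi(-\sqrt\lambda/2)$. It is attained by taking $X_i=u$ for all $i$.*

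Structure therefore affects the passive risk only through the boundary correction (2.1).

## 4 Detection from active measurements

### 4.1 Lower bound

**Theorem 2.** *For every class $\mathcal C$ and all $m,\mu,c$, we have $R_c^{\rm det}\ge V_1(\lambda;c)$. For $\mathcal B$, $\tilde{\mathcal B}$ and $\mathcal U$,*

$$R_c^{\rm det}\ge V_{1/s}(\lambda;c).$$

The proof splits each sensing matrix into its component along $u$ and a remainder. Consider the log-likelihood ratio, averaged over a prior, under the null. Energy spent along $u$ moves it like a Brownian motion with drift $-1/2$. Energy spent on the remainder adds no fluctuation and lowers it at rate at most $1/(2s)$. The total energy spent along $u$ becomes the stopping time in (2.2).

### 4.2 Upper bound

Our test measures $u$ until a stopping time. It then spends the remaining budget trying to rule out each of $N$ regions of the matrix. Put

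$$M=\min(m,p),\qquad N=\lceil\sqrt M\rceil,\qquad \nu=\lambda+\log N,\qquad \gamma=\frac{\sqrt{N\lambda/m}}{s(1+N/p)}.$$

The regions are probed by non-negative matrices $U_1,\dots,U_N$ of norm at most one.

- For $\mathcal B$, let $w=\lceil n_1/N\rceil$ and take the overlapping strips of rows $J_j=\{(j-1)w+1,\dots,jw+k_1-1\}\cap[n_1]$. Set $U_j=\{(n_1/N+k_1)D_2\}^{-1/2}\,\mathbf 1_{J_j}v_2'$, with $v_2$ as in Lemma 11(c).
- For $\tilde{\mathcal B}$, partition the rows into sets $J_j$ of size at most $n_1/N+1$. Set $U_j=\{(n_1/N+1)n_2\}^{-1/2}\,\mathbf 1_{J_j\times[n_2]}$.
- For $\mathcal U$, partition the entries into sets $J_j$ of size at most $n/N+1$. Set $U_j=(n/N+1)^{-1/2}\,\mathbf 1_{J_j}$.

> **Algorithm 1: Elimination.** Input: a budget $m'\le m$.
>
> 1. Set $h=\dfrac{m'\gamma^2}{2N}-\dfrac{\gamma\sqrt{2m\nu}}{N}-\dfrac{\gamma^2}{2}-\gamma\sqrt{2(\nu+\log m)}$. If $h\le0$, discard all regions and stop.
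> 2. For $j=1,\dots,N$ in turn, measure with $U_j$ repeatedly and add up the values $\gamma y/\sigma-\gamma^2/2$, starting from zero. When the sum is at most $-h$, discard region $j$ and move on. Stop if $m'$ measurements have been used.
>
> Output: the first region not discarded, called the *survivor*, if there is one.

The time to switch comes from a scalar recursion. Let $\delta=\lambda/m$ and $\theta_j=e^{-(m-j)\delta/(2s)}$, and define

$$G_m(\ell)=\min(c,\ell),\qquad \bar G_j(\ell)=\mathbb E\,G_{j+1}(\ell L_\delta),\qquad G_j(\ell)=\min\{\theta_j\ell,\ \bar G_j(\ell)\}.$$

> **Algorithm 2: Active detection.** Set $\ell_0=1$. For $j=0,\dots,m-1$:
>
> 1. If $\theta_j\ell_j\le\bar G_j(\ell_j)$, run Algorithm 1 with budget $m-j$, reject the null if and only if there is a survivor, and stop.
> 2. Otherwise measure with $u$ and set $\ell_{j+1}=\ell_j\exp(\sqrt\delta\,y_{j+1}/\sigma-\delta/2)$.
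>
> If the switch never occurs, reject if and only if $\ell_m>c$.

Each $\bar G_j$ is concave and vanishes at zero. The switch therefore occurs when $\ell_j$ falls below a threshold depending on $j$, that is, when the evidence so far favours the null.

**Theorem 3.** *For $\mathcal B$, $\tilde{\mathcal B}$ and $\mathcal U$, and all values of the parameters, the test $T$ of Algorithm 2 satisfies*

$$R_c(T)\le V_{1/s}(\lambda;c)\,\exp\{C(1+c+\lambda)M^{-1/5}\}.$$

*The bound still holds if the alternative is enlarged to all $A$ such that $A\ge\mu\mathbf 1_B$ entrywise for some $B\in\mathcal C$.*

Thus $R_c^{\rm det}/V_{1/s}(\lambda;c)\to1$ for fixed $\lambda$ and $c$ as $M\to\infty$. For contiguous blocks this only requires $m\to\infty$ and $k=o(n)$. The last statement of the theorem shows that the gain does not rely on knowing the amplitudes exactly.

### 4.3 The value of adaptivity

**Proposition 4.** *Let $\lambda>0$ and $0<\rho\le1$.*

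*(a) $V_0(\lambda)=2\Phi(-\sqrt\lambda/2)$ and $0<V_0(\lambda)-V_\rho(\lambda)<3\rho/2$.*

*(b) With $\kappa=\max(1/8,\rho/2)$, we have $e^{-\kappa\lambda-\sqrt\lambda/2}\le V_\rho(\lambda)\le e^{-\kappa\lambda}$.*

*(c) There is $\lambda^*\in(9/4,9/2]$ such that $V_1(\lambda)<e^{-\lambda/2}$ for $\lambda<\lambda^*$ and $V_1(\lambda)=e^{-\lambda/2}$ for $\lambda\ge\lambda^*$.*

For fixed $s$, adaptivity thus strictly lowers the limiting risk at every signal strength. It improves the exponent if and only if $s\le3$.

**Corollary 5.** *Let $\mu_\alpha$ be the infimum of the amplitudes for which $R^{\rm det}\le\alpha$. If $M\to\infty$ and $\alpha\to0$, at any relative speed, then*

$$\mu_\alpha\sim\frac{\sigma}{d}\sqrt{\frac{\min(8,2s)\log(1/\alpha)}{m}} .$$

*For contiguous blocks the same formula holds for each fixed $\alpha\le0.1$.*

The gain is larger when false alarms must be much rarer than misses.

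**Theorem 6.** *Consider tests with $\mathbb P_0[T=1]\le\alpha$, and let $\beta(T)=\max_B\mathbb P_B[T=0]$.*

*(a) For $\mathcal B$, fix $\lambda$ and let $\alpha\to0$, with $\log(1/\alpha)=o(n/k)$ and $m/\log n\to\infty$. Then the infimum of $\beta(T)$ over active tests tends to $e^{-\lambda/2}$.*

*(b) For any class, a passive test with $\beta(T)\le1/2$ requires $\lambda\ge\log(1/(4\alpha))$.*

*(c) For $\tilde{\mathcal B}$ and $\mathcal U$, and $\alpha$ below a universal constant, an active test with $\beta(T)\le1/2$ requires $\lambda\ge\min\{s,\frac12\log(1/\alpha)\}$.*

For example, take $\alpha=1/n$ and $\log n\le k=o(n/\log n)$. An active test detects a contiguous block with power $1/2$ at bounded $\lambda$. With passive measurements, or with an unstructured activation, $\lambda$ must be at least of order $\log n$.

## 5 Localization from active measurements

### 5.1 Lower bound

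Let $H$ be the binary entropy function in nats. The following is a standard divergence bound, applied with the prior of Lemma 11.

**Theorem 7.** *If $k\le n/2$, then*

$$R^{\rm loc}\ge\exp\left(-\frac{\lambda/2+H(k/n)}{1-k/n}\right).$$

### 5.2 Upper bound

We give almost the whole budget to Algorithm 1 and then run a binary search near the surviving strip.

**Theorem 8.** *If $m/\log n\to\infty$ and $k\max(k_1,k_2)=o(n)$, then uniformly in $\mu$,*

$$R^{\rm loc}=\exp\{-\lambda/2+o(1+\lambda)\}.$$

The size condition says that the search term dominates in the localization rate of Balakrishnan et al. They observed that detection and localization then have the same rate. By Proposition 4(c), for fixed $\lambda$ the two limiting *risks* agree if and only if $\lambda\ge\lambda^*$.

## 6 Numerical comparison

The table gives the value of $\lambda$ needed to detect a contiguous block with risk $\alpha$. At a given amplitude, this is proportional to the number of measurements. The entries are evaluated from Theorem 1 and Corollary 5, not simulated.

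| $\alpha$ | $0.1$ | $0.05$ | $0.01$ | $0.001$ |
|---|---|---|---|---|
| Passive | 10.82 | 15.37 | 26.54 | 43.31 |
| Active, $M\to\infty$ | 4.61 | 5.99 | 9.21 | 13.82 |

When the block fills a constant fraction of the matrix, our results place the active risk between $V_1(\lambda)$ and $V_0(\lambda)$ but do not determine it.

## References

- E. Arias-Castro (2012). Detecting a vector based on linear measurements. *Electron. J. Stat.* 6. arXiv:1112.6235.
- S. Balakrishnan, M. Kolar, A. Rinaldo and A. Singh (2012). Recovering block-structured activations using compressive measurements. arXiv:1209.3431.
- M. V. Burnashev (1979). On the minimax detection of an inaccurately known signal in a white Gaussian noise background. *Theory Probab. Appl.* 24.
- R. M. Castro (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20, 2217–2246.
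- R. M. Castro and E. Tánczos (2017). Adaptive compressed sensing for support recovery of structured sparse sets. *IEEE Trans. Inform. Theory* 63. arXiv:1410.4593.
- H. Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- K. Cohen and Q. Zhao (2015). Active hypothesis testing for anomaly detection. *IEEE Trans. Inform. Theory* 61.
- M. A. Davenport and E. Arias-Castro (2012). Compressive binary search. arXiv:1202.0937.
- D. Kartik, A. Nayyar and U. Mitra (2022). Fixed-horizon active hypothesis testing. *IEEE Trans. Automat. Control* 67.
- M. L. Malloy and R. D. Nowak (2012). Near-optimal compressive binary search. arXiv:1203.1804.
- M. L. Malloy and R. D. Nowak (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* 60. arXiv:1212.1801.
- S. Nitinawarat, G. K. Atia and V. V. Veeravalli (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control* 58.
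- G. Peskir and A. Shiryaev (2006). *Optimal Stopping and Free-Boundary Problems.* Birkhäuser.
- E. C. Posner (1963). Optimal search procedures. *IEEE Trans. Inform. Theory* 9.
- A. Wald (1947). *Sequential Analysis.* Wiley.

## A Proofs of Main Results

We rescale so that $\sigma=1$. Throughout, $\pi$ is the prior of Lemma 11.

### A.1 Proof of Theorem 1

With $X_i=u$, the statistic $m^{-1/2}\sum_iy_i$ is normal with unit variance. Its mean is zero under the null and at least $\sqrt\lambda$ under each alternative, by Lemma 11(a). Thresholding at $\sqrt\lambda/2$ gives the upper bound.

For the lower bound, condition on the design and put $t_B=\mu^2\sum_i\langle\mathbf 1_B,X_i\rangle^2$. By the Neyman–Pearson lemma, the conditional errors under $\mathbb P_0$ and $\mathbb P_B$ sum to at least $\psi(t_B)$, where $\psi(t)=2\Phi(-\sqrt t/2)$. The derivative $\psi'(t)=-\varphi(\sqrt t/2)/(2\sqrt t)$ is negative and increasing. Also $\mathbb E_\pi t_B\le\lambda$ by (B.1). Jensen's inequality gives $\mathbb E_\pi\psi(t_B)\ge\psi(\lambda)$, and we average over the design. ∎

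### A.2 Proof of Theorem 2

Let $\rho$ be such that (B.1) holds. By Lemma 11 it suffices to prove $R_c^{\rm det}\ge V_\rho(\lambda;c)$.

Fix an active scheme and include its seed in the data. The rule for choosing $X_i$ is the same under all hypotheses, so the likelihood ratio of the mixture $\mathbb E_\pi\mathbb P_B$ to $\mathbb P_0$ is

$$\bar L=\mathbb E_\pi\exp\sum_{i=1}^m\left(\mu\langle\mathbf 1_B,X_i\rangle y_i-\frac{\mu^2}{2}\langle\mathbf 1_B,X_i\rangle^2\right).$$

Every test satisfies

$$R_c(T)\ge\mathbb E_0[cT+\bar L(1-T)]\ge\mathbb E_0\min(c,\bar L).$$

Put $a_i=\mu d\langle u,X_i\rangle$ and $\tau=\sum_ia_i^2\le\lambda$. Jensen's inequality over $\pi$, the identity $\mathbb E_\pi\mathbf 1_B=du$ and (B.1) give, on every sample path,

$$\log\bar L\ \ge\ \sum_{i=1}^ma_iy_i-\frac{\tau}{2}-\frac{\rho(\lambda-\tau)}{2}.\tag{A.1}$$

We now construct the null experiment from a Brownian motion. Take $W$, the seed and standard normals $z_1,\dots,z_m$, all independent, and set $\tau_0=0$. The seed and $y_1,\dots,y_{i-1}$ determine $X_i$ and $a_i$. Define

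$$\tau_i=\tau_{i-1}+a_i^2,\qquad y_i=\begin{cases}(W_{\tau_i}-W_{\tau_{i-1}})/a_i,&a_i\ne0,\\ z_i,&a_i=0.\end{cases}$$

For fixed seed and $z$, induction shows that $a_i$ is determined by $W$ up to time $\tau_{i-1}$ and that $\tau_i$ is a stopping time. Given the seed and the earlier observations, $y_i$ is standard normal. This follows from the strong Markov property when $a_i\ne0$, and from the independence of $z_i$ otherwise.

The constructed data therefore have law $\mathbb P_0$, with $\tau=\tau_m$ and $\sum_ia_iy_i=W_\tau$. Conditioning on the seed and $z$, we obtain $\mathbb E_0\min(c,\bar L)\ge V_\rho(\lambda;c)$ from (A.1) and (2.2). ∎

### A.3 Proof of Proposition 4

**Part (a).** Since $L$ is a martingale and $\min(c,\cdot)$ is concave, $\mathbb E\min(c,L_\tau)\ge\mathbb E\min(c,L_\lambda)$ for $\tau\le\lambda$. Hence

$$V_0(\lambda;c)=\mathbb E\min(c,L_\lambda),\qquad V_\rho(\lambda;c)\ge e^{-\rho\lambda/2}V_0(\lambda;c).\tag{A.2}$$

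For $c=1$ the first expression is $2\Phi(-\sqrt\lambda/2)\le e^{-\lambda/8}$. It follows that

$$V_0(\lambda)-V_\rho(\lambda)\le\tfrac12\rho\lambda e^{-\lambda/8}\le4\rho/e<3\rho/2.$$

As $\ell\downarrow0$, the ratio $\ell^{-1}\mathbb E\min(1,\ell L_{\lambda/2})$ increases to one. It thus exceeds $e^{-\rho\lambda/4}$ for all $\ell$ below some $\ell_0>0$. Stopping at time $\lambda/2$ if $L_{\lambda/2}<\ell_0$, and at time $\lambda$ otherwise, is then strictly better than $\tau=\lambda$. So $V_\rho(\lambda)<V_0(\lambda)$.

**Part (b).** The choices $\tau=0$ and $\tau=\lambda$ give the upper bound. For the lower bound, let $\mathbb Q$ be the law under which $\tilde W_t=W_t-t/2$ is a Brownian motion. On events determined by time $\tau$, we have $d\mathbb P/d\mathbb Q=e^{-\tilde W_\tau/2-\tau/8}$. The payoff in (2.2) is at least $e^{-\rho(\lambda-\tau)/2}\min(1,e^{\tilde W_\tau})$, so its expectation is at least

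$$\mathbb E_{\mathbb Q}\exp\left(-\frac{|\tilde W_\tau|}{2}-\frac{\tau}{8}-\frac{\rho(\lambda-\tau)}{2}\right)\ge e^{-\kappa\lambda-\sqrt\lambda/2}.$$

The last step uses Jensen's inequality and $\mathbb E_{\mathbb Q}\tilde W_\tau^2\le\lambda$.

**Part (c).** Put $a=\sqrt\lambda$. We have

$$e^{\lambda/2}V_1(\lambda)=\inf_{\tau\le\lambda}\mathbb E\,e^{\min(W_\tau,\lambda/2)}\le1.$$

By Brownian scaling, equality holds if and only if

$$\mathbb E\,\frac{e^{a\min(W_\tau,a/2)}-1}{a}\ge0\quad\text{for all stopping times }\tau\le1.$$

The function $(e^{ax}-1)/a$ is non-decreasing in both $a>0$ and $x$. Each expectation above is therefore non-decreasing in $a$, and it is continuous in $a$. So the set of $\lambda$ giving equality is closed in $(0,\infty)$ and contains all values above any of its members. It remains to examine two values.

*The value $\lambda=9/4$.* Stop at the first visit to $-\eta$, or at time $\lambda$ if there is none. By reflection, $\mathbb P[W_\tau>x]=\mathbb P[x<W_\lambda\le x+2\eta]$ for $x>-\eta$. As $\eta\downarrow0$,

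$$\begin{aligned}\mathbb E\,e^{\min(W_\tau,\lambda/2)}&=e^{-\eta}+\int_{-\eta}^{\lambda/2}e^x\,\mathbb P[W_\tau>x]\,dx\\&=1-\eta+2\eta e^{\lambda/2}\{\Phi(-a/2)-\Phi(-a)\}+o(\eta).\end{aligned}$$

Since $2e^{9/8}\{\Phi(-0.75)-\Phi(-1.5)\}<0.99$, this is less than one for small $\eta$. Hence $\lambda^*>9/4$.

*The value $\lambda=9/2$.* Here $(e^{\lambda/2}-1)/a\in(4,4.01)$. The ratio $\Phi/\varphi$ is below $3.97$ at $1.1$ and above $4.5$ at $1.2$. So some $z\in(1.1,1.2)\subset(a/2,a)$ satisfies $a\Phi(z)/\varphi(z)=e^{\lambda/2}-1$.

Let $b=(1-e^{-\lambda/2})/\Phi(z)$. Then $b>1$, because $\Phi(1.2)<0.89<1-e^{-9/4}$. Define

$$F(x)=b\,\Phi(z-x/a)-1+e^{x-\lambda/2}.$$

By the choice of $z$ and $b$, we have $F(0)=0$ and

$$F'(x)=e^{-\lambda/2}\left(e^x-e^{zx/a-x^2/(2\lambda)}\right).$$

The sign of $F'$ is that of $x\{1-z/a+x/(2\lambda)\}$. Thus $F$ first increases from $F(-\infty)=b-1>0$, then decreases until $x=0$, and then increases. Hence $F\ge0$.

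Consider the non-negative bounded martingale $\Gamma_t=b\,\mathbb P[W_\lambda\le az\mid W_t]$. If $W_t<\lambda/2$, then $W_t<az$, and so

$$\Gamma_t\ge b\,\Phi(z-W_t/a)\ge1-e^{W_t-\lambda/2}.$$

Thus $\min(1,e^{W_t-\lambda/2})\ge1-\Gamma_t$ for all $t\le\lambda$. Optional stopping gives $V_1(\lambda)\ge1-\Gamma_0=e^{-\lambda/2}$, so $\lambda^*\le9/2$. ∎

### A.4 Proof of Theorem 3

We first analyze the elimination step.

**Lemma 9.** *Algorithm 1 has the following properties.*

*(i) Under the null, there is a survivor with probability at most $2e^{-\nu}$.*

*(ii) If $A\ge\mu\mathbf 1_B$ for some $B\in\mathcal C$, there is no survivor with probability at most $e^{-sh}$.*

*(iii) For the class $\mathcal B$, with $\mathbb P_B$-probability at least $1-e^{-h}-2e^{-\nu}$ there is a survivor and its strip meets $B$.*

*(iv) We have $sh\ge m'\delta/(2s)-\varepsilon$, where $\varepsilon$ does not depend on $m'$ and $0\le\varepsilon\le C(1+\lambda)M^{-1/5}$.*

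*Proof.* Claims (i)–(iii) are trivial if $h\le0$, so in proving them we assume $h>0$.

(i) The successive increments $\xi_i=\gamma y_i-\gamma^2/2$ are independent $\mathcal N(-\gamma^2/2,\gamma^2)$. Extend them to $m'$ terms if the algorithm stops early. Put $\Delta=\gamma^2/2+\gamma\sqrt{2(\nu+\log m)}$. By Gaussian tail bounds, with probability at least $1-2e^{-\nu}$,

$$\min_{i\le m'}\xi_i\ge-\Delta\qquad\text{and}\qquad\sum_{i\le m'}\xi_i\le-\frac{m'\gamma^2}{2}+\gamma\sqrt{2m\nu}=-N(h+\Delta).$$

If there is a survivor, the $m'$ increments form at most $N$ runs, one for each region measured. By the first inequality, each run has sum greater than $-h-\Delta$. This contradicts the second inequality.

(ii) There are non-negative integers $s_1,\dots,s_N$ with sum $s$ such that $\langle A,U_j\rangle\ge s_j\gamma$ for all $j$.

For $\tilde{\mathcal B}$ and $\mathcal U$, let $s_j$ count the active rows or entries in $J_j$. Then $\langle\mathbf 1_B,U_j\rangle=(s_j/s)\,d\sqrt{N/(1+N/p)}$, which suffices since $\mu d=\sqrt{\lambda/m}$.

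For $\mathcal B$, some strip $j^*$ contains all rows of $B$, and we take $s_{j^*}=1$. Indeed (2.1) gives $D_1\le(k_1^2/n_1)(1+1/p)$, so

$$\langle\mathbf 1_B,U_{j^*}\rangle^2=\frac{k_1^2D_2}{n_1/N+k_1}\ge\frac{Nd^2}{(1+N/p)^2}.$$

Give each region its own independent infinite sequence of noise variables. If $s_j\ge1$, an increment $\xi$ of region $j$ satisfies

$$\mathbb E\,e^{-s_j\xi}\le e^{-s_j(s_j-1)\gamma^2/2}\le1.$$

By the maximal inequality for non-negative supermartingales, its running sum ever reaches $(-\infty,-h]$ with probability at most $e^{-s_jh}$. These events are independent across regions, and all must occur if there is no survivor.

(iii) Use the same noise sequences under $\mathbb P_B$ and $\mathbb P_0$. Let $j_-\le j^*$ be the first strip that meets $B$. Strips before $j_-$ produce the same observations under both laws. By (i), all of them are discarded with probability at least $1-2e^{-\nu}$. Strip $j^*$ is discarded with probability at most $e^{-h}$. Outside these two failure events the survivor lies between $j_-$ and $j^*$, and every such strip meets $B$.

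(iv) Using $(1+x)^{-2}\ge1-2x$ and $s\gamma\le\sqrt{N\lambda/m}$, the inequality holds with

$$\varepsilon=\frac{\lambda N}{p}+\frac{\lambda N}{2m}+\sqrt{\frac{2\lambda\nu}{N}}+\sqrt{\frac{2\lambda N(\nu+\log m)}{m}}.$$

We have $\sqrt M\le N\le2\sqrt M$, and $(1+\log x)/x$ decreases on $[1,\infty)$. Therefore

$$\varepsilon\le C(1+\lambda)M^{-1/4}\sqrt{1+\log M}\le C(1+\lambda)M^{-1/5}.\qquad∎$$

**The first phase.** Define $(\alpha_j(\ell),\beta_j(\ell))$ backwards in $j$. At $j=m$ the pair is $(1,0)$ if $\ell>c$ and $(0,1)$ otherwise. For $j<m$ it is $(0,\theta_j)$ if Algorithm 2 switches at $(j,\ell)$. Otherwise

$$\alpha_j(\ell)=\mathbb E\,\alpha_{j+1}(\ell L_\delta),\qquad\beta_j(\ell)=\mathbb E[L_\delta\,\beta_{j+1}(\ell L_\delta)].$$

Backward induction gives, for all $\ell,\ell'>0$,

$$G_j(\ell')\le c\,\alpha_j(\ell)+\ell'\beta_j(\ell),\quad\text{with equality if }\ell'=\ell.\tag{A.3}$$

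Adding (A.3) to the same inequality with $\ell$ and $\ell'$ exchanged gives $(\ell'-\ell)(\beta_j(\ell')-\beta_j(\ell))\le0$. So each $\beta_j$ is non-increasing.

Under the null, the algorithm rejects without switching with probability $\alpha_0(1)$. By Lemma 9(i), the type I error is at most $\alpha_0(1)+2e^{-\nu}$.

Let $Y$ equal $\theta_j$ if the algorithm switches at step $j$, one if it accepts without switching, and zero if it rejects without switching. Elimination uses fresh noise, so by Lemma 9(ii) and (iv) the type II error is at most $e^\varepsilon\,\mathbb E_AY$.

We claim that the conditional expectation of $Y$, on reaching state $(j,\ell)$, is at most $\beta_j(\ell)$. This is immediate at switching and terminal states. At other states, $\beta_j(\ell)$ is the expectation of $\beta_{j+1}(\ell e^{\sqrt\delta y-\delta/2})$ for $y\sim\mathcal N(\sqrt\delta,1)$. The true mean of $y$ is $\langle A,u\rangle\ge\mu d=\sqrt\delta$, and $\beta_{j+1}$ is non-increasing. The claim follows by backward induction. With (A.3) we conclude that

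$$R_c(T)\le e^\varepsilon G_0(1)+2ce^{-\nu}.\tag{A.4}$$

**Comparison with continuous time.** The process $G_j(L_{j\delta})$ is a submartingale, and $G_j(\ell)\le\min(c,\theta_j\ell)$. Given a stopping time $\tau\le\lambda$, put $J=\lceil\tau/\delta\rceil$, which is known at time $\tau$. Optional stopping and the conditional Jensen inequality give

$$G_0(1)\le\mathbb E\min(c,\theta_JL_{J\delta})\le\mathbb E\min(c,\theta_JL_\tau)\le e^{\delta/2}\,\mathbb E\min\{c,e^{-(\lambda-\tau)/(2s)}L_\tau\}.$$

Hence $G_0(1)\le e^{\delta/2}V$, where $V=V_{1/s}(\lambda;c)$.

**Combining the bounds.** Proposition 4(b) gives $V\ge\frac12\min(c,1)e^{-\lambda}$, so $2ce^{-\nu}\le4(1+c)V/N$. Now (A.4) yields

$$R_c(T)\le V\exp\left(\varepsilon+\frac{\lambda}{2m}+\frac{4(1+c)}{N}\right),$$

and Lemma 9(iv) completes the proof. ∎

### A.5 Proof of Corollary 5

By Theorems 2 and 3 and Proposition 4(b), uniformly in $\lambda$,

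$$\log R^{\rm det}=-\frac{\lambda}{\min(8,2s)}+O(\sqrt\lambda)+o(1+\lambda).$$

This gives the first claim.

For the second, $V_1$ is non-increasing by (2.2) and equals $e^{-\lambda/2}$ on $[9/2,\infty)$. Also $2\log(1/\alpha)>9/2$ when $\alpha\le0.1$. Thus $R^{\rm det}>\alpha$ whenever $\lambda<2\log(1/\alpha)$, while $R^{\rm det}\to e^{-\lambda/2}<\alpha$ at every fixed $\lambda>2\log(1/\alpha)$. ∎

### A.6 Proof of Theorem 7

Draw $B$ from $\pi$. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the joint laws of $B$ and the data when the data come from $\mathbb P_0$ and $\mathbb P_B$ respectively. Under $\mathbb Q_0$ the data are independent of $B$, so (B.1) gives

$$\mathrm{KL}(\mathbb Q_0,\mathbb Q_1)=\frac{\mu^2}{2}\sum_i\mathbb E_0\mathbb E_\pi\langle\mathbf 1_B,X_i\rangle^2\le\frac\lambda2.$$

By Lemma 11(c), $\mathbb Q_0[\hat B\ne B]\ge1-k/n\ge1/2$. Applying (B.2) to this event gives

$$(1-k/n)\log\frac{1}{\mathbb Q_1[\hat B\ne B]}\le\frac\lambda2+H(k/n).\qquad∎$$

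### A.7 Proof of Theorem 8

**Lemma 10.** *Suppose that a strip $J_j$ meeting the contiguous block $B$ is given. For a suitable universal $C$, put*

$$\zeta=C\left(\frac1N+\frac1p+\frac{k\max(k_1,k_2)}{n}\right).$$

*Then $B$ can be found with at most $\sqrt\zeta\,m+\log_2n+2$ measurements and error probability at most $3e^{-\lambda/(32\sqrt\zeta)}$. If we only want a rectangle of at most $4k$ entries containing $B$, the last term of $\zeta$ may be omitted.*

*Proof.* We maintain an interval of $w_1$ admissible positions for the top row of $B$, and one of $w_2$ positions for its left column. Initially $w_1\le n_1/N+2k_1$ and $w_2\le n_2$.

*One halving step.* Let $w_1\ge2$, and write the top row as $a_0+t$ with $t\in\{0,\dots,w_1-1\}$ unknown. Define $x\in\mathbb R^{n_1}$ by $x_{a_0+i}=\lfloor i/k_1\rfloor$ for $0\le i\le w_1+k_1-2$, and zero elsewhere. The sum of $x$ over the rows of $B$ is $t$, since it is zero at $t=0$ and rises by one with each shift. Also $\|x\|^2\le w_1(w_1+k_1)^2/k_1^2$.

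Let $z$ be the indicator of the $w_2+k_2-1$ columns that may be active. A measurement with $xz'/(\|x\|\|z\|)$ has mean $\mu k_2t/(\|x\|\|z\|)$. From $r$ repetitions we obtain an unbiased normal estimate of $t$ with variance at most $w_1^2\chi/(r\mu^2)$, where

$$\chi=\frac{(w_1+k_1)^2(w_2+k_2)}{k^2w_1}.$$

The estimate has error less than $w_1/4$, except with probability at most $2e^{-r\mu^2/(32\chi)}$. We keep a subinterval of $\lceil w_1/2\rceil$ candidates containing all those at distance less than $w_1/4$ from the estimate. Column steps are symmetric.

*The schedule.* We perform four series of steps, in the following order.

| Series | Bound on $\chi$ |
|---|---|
| halve $w_1$ until $w_1\le k_1$ | $8w_1n_2/k^2$ |
| halve $w_2$ until $w_2\le k_2$ | $8w_2k_1/k^2$ |
| halve $w_2$ until $w_2=1$ | $8/(k_1w_2)$ |
| halve $w_1$ until $w_1=1$ | $8/(k_2w_1)$ |

There are at most $\log_2n+2$ steps, and each multiplies a width by at most $2/3$. Let $\chi_l$ be the value of $\chi$ at step $l$, and put $\Sigma=\sum_l\sqrt{\chi_l}$. Summing four geometric series gives

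$$\Sigma^2\le C\left(\frac{(n_1/N+2k_1)n_2}{k^2}+\frac{1}{\min(k_1,k_2)}\right).$$

Since $d^2\le2k^2/n$, we have $d^2\Sigma^2\le\zeta$.

Put $\omega_l=\sqrt{\chi_l}/\Sigma$ and $g=\lambda/(32\sqrt\zeta)$. Use $\lceil\sqrt\zeta\,m\omega_l\rceil$ repetitions at step $l$. If all earlier steps succeeded, this step fails with probability at most $2e^{-g/\omega_l}$. For $g\ge1$ this is at most $2\omega_le^{-g}$, and these bounds sum to $2e^{-g}$. For $g<1$ the claimed error bound exceeds one.

After the first two series, $B$ lies in a known rectangle with sides less than $2k_1$ and $2k_2$. Only the last two series contribute the term $1/\min(k_1,k_2)$, which proves the final statement. ∎

Under the assumptions of Theorem 8, $p\ge\sqrt{n/k}\to\infty$ and $m\to\infty$. Hence $M\to\infty$ and $\zeta\to0$. Reserve the $o(m)$ measurements that Lemma 10 needs, and give the remaining $m'=(1-o(1))m$ to Algorithm 1. Apply Lemma 10 to the survivor. By Lemma 9(iii) and (iv), the error probability is at most

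$$e^{-\lambda/2+o(1+\lambda)}+\frac{2e^{-\lambda}}{N}+3e^{-\lambda/(32\sqrt\zeta)}.$$

If $\lambda\ge\zeta^{1/4}$, the last two terms are uniformly $o(e^{-\lambda/2})$. If $\lambda<\zeta^{1/4}$, the trivial bound $R^{\rm loc}\le1$ suffices. Theorem 7 gives the matching lower bound. ∎

### A.8 Proof of Theorem 6

**Lower bounds.** By Theorem 2 and (A.2), for every $c>0$,

$$c\alpha+\beta(T)\ge e^{-\lambda/(2s)}\,\mathbb E[L_\lambda\mathbf 1\{L_\lambda\le c\}].$$

Taking $c=\alpha^{-1/2}$ gives

$$\beta(T)\ge e^{-\lambda/(2s)}\,\Phi\left(\frac{\log(1/\alpha)-\lambda}{2\sqrt\lambda}\right)-\sqrt\alpha.$$

With $s=1$ this proves the lower bound in (a). If $\lambda\le\min\{s,\frac12\log(1/\alpha)\}$, the right side is at least

$$e^{-1/2}\,\Phi\left(\sqrt{\log(1/\alpha)/8}\right)-\sqrt\alpha.$$

This exceeds $1/2$ for small $\alpha$, which proves (c).

For a passive scheme, the design is independent of $B$ under the law $\mathbb Q_1$ of Section A.6 as well. So (B.1) gives $\mathrm{KL}(\mathbb Q_1,\mathbb Q_0)\le\lambda/2$. Applying (B.2) to the event $\{T=1\}$ gives $\lambda/2\ge\frac12\log(1/\alpha)-\log2$, which is (b).

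**Upper bound in (a).** The assumptions imply $n/k\to\infty$ and $M\to\infty$. Put $\eta=64k\log(1/\alpha)/(\lambda n)=o(1)$. Reserve $\lceil\eta m\rceil$ measurements for a final check and $o(m)$ for the second form of Lemma 10.

Run Algorithm 1 on the rest, and accept the null if there is no survivor. Otherwise use Lemma 10 to obtain a rectangle $S$ with at most $4k$ entries. By Lemmas 9 and 10, we obtain such a rectangle containing $B$ with $\mathbb P_B$-probability at least $1-e^{-\lambda/2}-o(1)$.

Measure $\lceil\eta m\rceil$ times with $\mathbf 1_S/\sqrt{4k}$, and reject if the average exceeds $\mu\sqrt k/4$. The mean is zero under the null and $\mu\sqrt k/2$ when $B\subseteq S$. In either case the conditional error probability is at most

$$e^{-\eta m\mu^2k/32}\le e^{-\eta\lambda n/(64k)}=\alpha.$$

The test therefore has level $\alpha$ and $\beta(T)\le e^{-\lambda/2}+o(1)$. ∎

## B Collection of auxiliary results

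### B.1 Least favourable priors

**Lemma 11.** *(a) For every class, $\langle\mathbf 1_B,u\rangle\ge d$ for all $B\in\mathcal C$. Every prior $\pi$ with $\mathbb E_\pi\mathbf 1_B=v$ satisfies, with $\rho=1$,*

$$\mathbb E_\pi\langle\mathbf 1_B,X\rangle^2\le d^2\left\{(1-\rho)\langle u,X\rangle^2+\rho\|X\|_F^2\right\}\quad\text{for all }X.\tag{B.1}$$

*(b) For $\tilde{\mathcal B}$ and $\mathcal U$ we have $d^2=k^2/n$. The uniform prior has mean $v$ and satisfies (B.1) with $\rho=1/s$.*

*(c) For $\mathcal B$ we have $v=v_1v_2'$ for positive vectors $v_j\in\mathbb R^{n_j}$. The sum of $v_j$ over any $k_j$ consecutive indices equals $\|v_j\|^2=D_j$. Some prior with mean $v$ gives each block mass at most $k/n$.*

*Proof.* (a) The nearest point property gives $\langle\mathbf 1_B,v\rangle\ge d^2$. The $\pi$-average of the left side is $d^2$, so equality holds on the support of $\pi$. For $B$ in that support, $v$ is positive on $B$, and Cauchy–Schwarz gives

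$$\langle\mathbf 1_B,X\rangle^2\le d^2\sum_{e\in B}X_e^2/v_e.$$

Since entry $e$ lies in $B$ with probability $v_e$, averaging gives (B.1).

(b) Every point of the hull has entries summing to $k$. The nearest point is therefore the constant matrix with entries $k/n$, which is the mean of the uniform prior.

Consider the second moment matrix of the indicator of a uniform $k$-subset of $[n]$. It has eigenvalue $k^2/n$ on constants. If $n\ge2$, it has eigenvalue $k(n-k)/(n(n-1))\le k/n$ on their orthogonal complement. This proves the claim for $\mathcal U$. For $\tilde{\mathcal B}$, the second moment matrix is the Kronecker product of two such matrices. Its eigenvalues orthogonal to $u$ are thus at most $d^2/\min(k_1,k_2)$.

(c) Fix one coordinate and drop its index. Write $n=qk+r$ with $0\le r<k$. For $l=0,\dots,q-1$, consider the intervals of length $k$ starting at $lk+1$ and at $lk+r+1$. Give them masses

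$$\frac{q-l}{q(q+1)}\qquad\text{and}\qquad\frac{l+1}{q(q+1)}$$

respectively. These masses sum to one.

An index in $(lk,lk+r]$, $0\le l\le q$, is covered with probability $1/(q+1)$. Every other index is covered with probability $1/q$. The mean vector therefore has period $k$, and its sum over any interval of length $k$ is

$$\frac{r}{q+1}+\frac{k-r}{q},$$

which equals (2.1). Each atom is at most $1/(q+1)$ if $r>0$, and equals $1/q$ if $r=0$. In both cases it is at most $k/n$.

Let $v_1,v_2$ be these mean vectors for the two coordinates, and let $\pi$ be the product prior. Averaging the interval sums gives $\|v_j\|^2=D_j$. The mean $v_1v_2'$ of $\pi$ has the same inner product $D_1D_2$ with every point of the hull, so it is the nearest point. ∎

### B.2 A divergence inequality

For probability measures $\mathbb P,\mathbb Q$ and an event $E$, the data processing inequality applied to $\mathbf 1_E$ gives

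$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb P[E]\log\frac{1}{\mathbb Q[E]}-H(\mathbb P[E]).\tag{B.2}$$
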